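\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=3.2cm,right=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotics of the Empirical Cross-over Function\\ via a Midpoint Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the CLT and the functional CLT of Bharath, Pozdnyakov and Dey for the Empirical Cross-over Function. Centering the data at the midpoint of two consecutive order statistics turns the statistic into a single average, and the mean value theorem turns its error into an empirical process evaluated at a random point. No Bahadur representation and no limit theorem for trimmed sums or quantile processes is needed.

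\medskip
\noindent\textbf{Keywords} Clustering $\cdot$ L-statistics $\cdot$ Empirical process $\cdot$ Functional CLT
\end{abstract}

\section{Introduction}

Let $W_1,W_2,\dots$ be i.i.d. with distribution function $F$, and let $W_{(1)}\le\cdots\le W_{(n)}$ be the first $n$ of them in increasing order. The \emph{Empirical Cross-over Function} (ECF) is given, for $1\le k<n$, by
\begin{equation}\label{ecf}
G_n(p)=\frac1k\sum_{j=1}^k W_{(j)}-W_{(k)}+\frac1{n-k}\sum_{j=k+1}^n W_{(j)}-W_{(k+1)},
\qquad \frac{k-1}{n}\le p<\frac kn .
\end{equation}
\citet{BPD} derived it from the clustering criterion of \citet{H}. Their main result, Theorem 2 of their paper, is a CLT and a functional CLT for $G_n$. The point at which $G_n$ changes sign was then studied by \citet{BPD2}.

The original proof takes the four terms of (\ref{ecf}) one at a time and has two separate parts. For the finite-dimensional distributions, the trimmed sums are compared with truncated sums and the order statistics are expanded by the theorem of \citet{Bah}. For tightness, two further functional limit theorems are quoted: one for the quantile process, and that of \citet{KM} for trimmed sums.

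We know of no later proof of this theorem, but trimmed sums can now be handled more economically. \citet{WZ} bound their linearization error by an elementary inequality, and \citet{BK} give exact conditions for their functional CLT. A proof assembled from these results still needs the quantile process, linearized jointly with the sums, for instance through the Hadamard differentiability of inversion \citep[Chapter 21]{vdV}. Deducing everything from the convergence of the quantile process in $L^1(0,1)$ is not an option, since that convergence requires more than a second moment \citep[see][Section 1]{BK}.

In this paper the statistic is kept in one piece. We write it as one average, centered at the midpoint of $W_{(k)}$ and $W_{(k+1)}$, and apply the mean value theorem once. The resulting identity is exact, and a single equicontinuity statement then gives both the linearization and the tightness. The only fact we need about any particular process is the classical equicontinuity of $\sqrt n(F_n-F)$, where $F_n$ is the empirical distribution function. Its short proof is included in Remark \ref{rem:donsker}.

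The ingredients have precedents. The closest is the work of \citet{Bh}, who replaced the ECF by a different statistic, built from truncated sums and having a different limit; Remark \ref{rem:T} explains the connection. Writing a tail mean as a quantile plus a scaled expected excess is familiar from \citet{RU}. The device of expressing a process through an empirical process at a random time, with a difference quotient as coefficient, goes back at least to \citet{PS}. Our contribution is the observation that, at the midpoint, this device applies to the whole ECF at once.

\section{Empirical Cross-over Function}\label{sec:ecf}

We work under the assumptions of \citet{BPD} and write $Q=F^{-1}$.
\begin{description}
\item[$A1$.] $F$ has a density $f$, and $F(x)=p$ has a unique solution $Q(p)$ for each $0<p<1$.
\item[$A2$.] $E(W_1^2)<\infty$.
\item[$A3$.] $F''(Q(p))$ exists for each $0<p<1$.
\end{description}
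By $A1$, $Q$ is an increasing homeomorphism of $(0,1)$ onto the open interval $I=\{x:0<F(x)<1\}$. With probability one the $W_i$ are distinct points of $I$, and we restrict ourselves to that event. Under $A3$, $f=F'$ is continuous on $I$. The \emph{cross-over function} is
\[
G(p)=\frac1p\int_0^pQ(q)\,dq+\frac1{1-p}\int_p^1Q(q)\,dq-2Q(p).
\]

For $0<s<1$, define
\[
h_s(y)=\frac{\min(y,0)}{s}+\frac{\max(y,0)}{1-s},\qquad H_s(x)=E\,h_s(W_1-x).
\]
Given $p$ and $n>1/(1-p)$, let $k$ be as in (\ref{ecf}) and put
\[
t=\frac kn,\qquad M=\frac{W_{(k)}+W_{(k+1)}}2 .
\]
Both depend on $n$ and $p$, and $0<t-p\le 1/n$. Exactly $k$ observations lie below $M$, and the other $n-k$ lie above it. Since $W_{(k)}+W_{(k+1)}=2M$, we obtain the \emph{midpoint identity}
\begin{equation}\label{mid}
G_n(p)=\frac1n\sum_{i=1}^n h_t(W_i-M),\qquad F_n(M)=t .
\end{equation}
Its population counterpart is immediate from the definition of $G$:
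\begin{equation}\label{pop}
G(s)=H_s(Q(s)),\qquad F(Q(s))=s .
\end{equation}

We record two elementary facts. Below, $\I_A$ is the indicator of $A$ and $\|\cdot\|$ is the supremum norm. First, for all real $w,x,y$,
\begin{equation}\label{hinge}
\begin{aligned}
\min(w-y,0)-\min(w-x,0)&=-\int_x^y\I_{w\le z}\,dz,\\
\max(w-y,0)-\max(w-x,0)&=-\int_x^y\I_{w>z}\,dz .
\end{aligned}
\end{equation}
Setting $w=W_1$, taking expectations and using the continuity of $F$, we get
\begin{equation}\label{deriv}
H_s'(x)=-\frac{F(x)}{s}-\frac{1-F(x)}{1-s}.
\end{equation}
Second, (\ref{mid}) gives $|F(M)-p|\le\|F_n-F\|+1/n$, which tends to $0$ a.s. by the Glivenko--Cantelli theorem. Since $M=Q(F(M))$ and $Q$ is uniformly continuous on compact subsets of $(0,1)$, for $0<a\le b<1$ we have
\begin{equation}\label{close}
\delta_n:=\frac1n+\sup_{a\le p\le b}\bigl(|M-Q(p)|+|Q(t)-Q(p)|\bigr)\rightarrow0\quad\text{a.s.}
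\end{equation}

\begin{remark}\label{rem:T}
The statistic $T_n(x)$ of \citet{Bh} is the mean of the observations not exceeding $x$, plus the mean of the others, minus $2x$. Thus (\ref{mid}) says that $G_n(p)=T_n(M)$. At a fixed $x$ the denominators $F_n(x)$ and $1-F_n(x)$ in $T_n$ are random. At $x=M$ they are the constants $t$ and $1-t$, so no ratio has to be linearized.
\end{remark}

\section{Limit theorems for $G_n$}\label{sec:limit}

The law of large numbers of \citet{BPD} is not needed for the main theorem, but it follows at once from (\ref{mid}), in almost sure form.

\begin{theorem}\label{th:lln}
Under $A1$ and $A2$, $G_n(p)\rightarrow G(p)$ a.s. for each $0<p<1$.
\end{theorem}
\begin{proof}
Replacing $M$ by $Q(p)$ changes the average in (\ref{mid}) by at most $|M-Q(p)|/\min(t,1-t)$, which tends to $0$ by (\ref{close}). By the strong law for $\min(W_i-Q(p),0)$ and $\max(W_i-Q(p),0)$, the new average tends to $H_p(Q(p))=G(p)$.
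\end{proof}

For a function $Y$ on a subset of $\mathbb R^d$, let $\omega(Y,\delta)=\sup_{|u-v|<\delta}|Y(u)-Y(v)|$, distances being taken in the maximum norm. We say that a sequence of random functions $Y_n$ has property (E) if
\begin{equation}\tag{E}
\|Y_n\|=O_p(1)\quad\text{and}\quad
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\bigl(\omega(Y_n,\delta)>\eps\bigr)=0\ \text{ for all }\eps>0 .
\end{equation}
We use two textbook results.
\begin{description}
\item[(i)] For continuous $F$, the empirical process $\alpha_n=\sqrt n(F_n-F)$ has property (E) on $\mathbb R$. This is the tightness half of the theorem of \citet{D}; see Remark \ref{rem:donsker}.
\item[(ii)] If random elements $Y_n$ of $D[a,b]$ have property (E) and their finite-dimensional distributions converge, then $Y_n$ converges weakly in the $J_1$ topology to a continuous process with the limiting finite-dimensional distributions \citep[Theorems 15.1 and 15.5]{Bill}.
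\end{description}

Let $U_n(p)=\sqrt n\,(G_n(p)-G(p))$. In our notation, the variable $\theta_p$ of \citet{BPD} is
\[
\theta_p=h_p(W_1-Q(p))+\frac{2\,\I_{W_1<Q(p)}}{f(Q(p))}.
\]
Its definition presupposes $f(Q(p))>0$. We state this condition explicitly; Example \ref{ex:zero} shows that it cannot be dropped.

\begin{theorem}\label{th:clt}
Assume $A1$--$A3$. If $f(Q(p))>0$, then
\[
U_n(p)\overset{d}\rightarrow N(0,\sigma),\qquad \sigma=Var(\theta_p).
\]
If $0<a<b<1$ and $f(Q(p))>0$ on $[a,b]$, then $U_n\Rightarrow U$ in $D[a,b]$ with the $J_1$ topology, where $U$ is a continuous centered Gaussian process with
\[
Cov(U(p),U(q))=Cov(\theta_p,\theta_q).
\]
\end{theorem}

\begin{proof}
We treat both claims together, taking $a=b=p$ for the first. As $f$ is continuous on $I$, we can choose $0<a'<a\le b<b'<1$ with $f>0$ on $J=[Q(a'),Q(b')]$. On the compact box $K=[a',b']\times J\times J$, define
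\[
X_n(s,x,z)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(h_s(W_i-x)-H_s(x)\bigr)-\frac{H_s'(z)}{f(z)}\,\alpha_n(x),
\]
and let $L_n(p)=X_n(p,Q(p),Q(p))$. By (\ref{deriv}), $H_p'(Q(p))=-2$. Hence, for each $p$, almost surely,
\begin{equation}\label{iid}
L_n(p)=\frac1{\sqrt n}\sum_{i=1}^n(\theta_{p,i}-E\theta_p),
\end{equation}
where $\theta_{p,i}$ is $\theta_p$ with $W_i$ in place of $W_1$.

\emph{An exact formula.} Fix $\delta>0$ smaller than each of $b'-b$, $Q(a)-Q(a')$ and $Q(b')-Q(b)$. On the event $\{\delta_n<\delta\}$ we have $t\in[a',b']$ and $M,Q(t)\in J$ for all $p\in[a,b]$. By Cauchy's mean value theorem for the pair $H_t$, $F$, there is a $\xi$ in the closed interval with endpoints $M$ and $Q(t)$ such that
\[
H_t(M)-H_t(Q(t))=\frac{H_t'(\xi)}{f(\xi)}\bigl(F(M)-t\bigr)=-\frac{H_t'(\xi)}{f(\xi)}\,\frac{\alpha_n(M)}{\sqrt n}.
\]
The last equality holds because $t=F_n(M)$. Adding $G_n(p)-H_t(M)$ to both sides and using (\ref{mid}) and (\ref{pop}), we obtain
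\begin{equation}\label{exact}
\sqrt n\,\bigl(G_n(p)-G(t)\bigr)=X_n(t,M,\xi).
\end{equation}

\emph{$X_n$ has property (E) on $K$.} Let $A_n(x)$ and $B_n(x)$ be the sums over $i\le n$ of $\min(W_i-x,0)$ and of $\max(W_i-x,0)$, centered and divided by $\sqrt n$. Then
\[
X_n(s,x,z)=\frac{A_n(x)}s+\frac{B_n(x)}{1-s}-\frac{H_s'(z)}{f(z)}\,\alpha_n(x).
\]
By (\ref{hinge}),
\[
A_n(x)-A_n(y)=B_n(y)-B_n(x)=\int_x^y\alpha_n(z)\,dz,
\]
so $A_n$ and $B_n$ are Lipschitz with constant $\|\alpha_n\|$, which is $O_p(1)$ by (i). At the point $Q(a)$ they have mean zero and, by $A2$, finite variances that do not depend on $n$. Thus $A_n$ and $B_n$, like $\alpha_n$, have property (E) on $J$. The three coefficients are fixed continuous functions on $K$. Property (E) is preserved under sums, and under multiplication by such a function $c$, because $\omega(cY,\delta)\le\|c\|\,\omega(Y,\delta)+\|Y\|\,\omega(c,\delta)$. So $X_n$ has property (E).

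\emph{Conclusion.} On $\{\delta_n<\delta\}$ the points $(t,M,\xi)$ and $(p,Q(p),Q(p))$ are less than $\delta$ apart. Also $|G(t)-G(p)|\le C/n$ for a constant $C$, since $Q'=1/f(Q)$ makes $G$ continuously differentiable on $[a',b']$. Therefore (\ref{exact}) gives
\[
\sup_{a\le p\le b}|U_n(p)-L_n(p)|\le\omega(X_n,\delta)+\frac C{\sqrt n}\qquad\text{on }\{\delta_n<\delta\}.
\]
This bound does not involve $\xi$, so $\xi$ need not be chosen measurably. Letting $n\to\infty$ and then $\delta\downarrow0$, we get from (\ref{close}) and (E) that
\begin{equation}\label{linear}
\sup_{a\le p\le b}|U_n(p)-L_n(p)|\overset{P}\rightarrow0 .
\end{equation}
By (\ref{iid}), $A2$ and the multivariate CLT, the finite-dimensional distributions of $L_n$ converge to centered normal laws with covariances $Cov(\theta_p,\theta_q)$. With (\ref{linear}), this proves the first claim. Moreover, $L_n$ is $X_n$ composed with the uniformly continuous curve $p\mapsto(p,Q(p),Q(p))$, so it has property (E) on $[a,b]$, and $L_n\Rightarrow U$ by (ii). The Skorohod distance is at most the uniform distance, so (\ref{linear}) yields $U_n\Rightarrow U$.
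\end{proof}

\begin{remark}\label{rem:donsker}
For completeness we prove (i) by a standard martingale argument; see \citet{SW} for this technique. We have $\alpha_n=\beta_n\circ F$, where $\beta_n$ is the empirical process of the uniform variables $V_i=F(W_i)$. As $F$ is uniformly continuous, it suffices to treat $\beta_n$. Each $\I_{V_i>u}/(1-u)$ is a martingale in $u\in[0,1)$, and hence so is $\beta_n(u)/(1-u)$. Let $\delta=1/r$ for an integer $r\ge2$. Doob's inequality and the fourth moment of the binomial law give
\[
P\Bigl(\sup_{u\le\delta}|\beta_n(u)|>\eps\Bigr)\le\frac{E\beta_n(\delta)^4}{(1-\delta)^4\eps^4}\le\frac{16}{\eps^4}\Bigl(3\delta^2+\frac\delta n\Bigr).
\]
The $r$ processes $\beta_n(j\delta+u)-\beta_n(j\delta)$, $0\le u\le\delta$, with $j=0,\dots,r-1$, all have the same law. So, outside an event of probability at most $16(3\delta+1/n)/\eps^4$, we have $\omega(\beta_n,\delta)\le3\eps$ and $\|\beta_n\|\le r\eps$. Taking $r=2$ and $\eps$ large gives the first half of (E), and taking $r$ large gives the second.
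\end{remark}

We close the section with two examples at $p=1/2$, where $h_{1/2}(y)=2y$.

\begin{example}
Let $m$ be the median. Then $\theta_{1/2}=2(W_1-m)+2\I_{W_1<m}/f(m)$ and $Cov(W_1,\I_{W_1<m})=-E|W_1-m|/2$, so
\[
\sigma=4\,Var(W_1)-\frac{4E|W_1-m|}{f(m)}+\frac1{f(m)^2}.
\]
This is $2\pi-4$ for the standard normal law and $8(1-\ln2)$ for the standard exponential law, in agreement with \citet{BPD}.
\end{example}

\begin{example}\label{ex:zero}
Let $F(x)=(1+x^3)/2$ on $[-1,1]$. Then $A1$--$A3$ hold, $G(1/2)=0$, and $f$ vanishes at the median $0$. From $F_n(M)=t$, (\ref{close}) and (i),
\[
\sqrt n\,M^3=\sqrt n\,(2t-1)-2\alpha_n(M)=-2\alpha_n(0)+o_p(1)\overset{d}\rightarrow N(0,1).
\]
By (\ref{mid}), $G_n(1/2)=-2M+O_p(n^{-1/2})$. Thus $G_n(1/2)$ is of exact order $n^{-1/6}$, and $|U_n(1/2)|\to\infty$ in probability.
\end{example}

\section{Concluding Remarks}

When the ECF is viewed as an L-statistic, the terms $W_{(k)}$ and $W_{(k+1)}$ are the obstacle, because their weights are not smooth. In (\ref{mid}) they supply exactly the centering that makes each summand a Lipschitz function of the cut point. This is why the observations between the sample quantile and the population quantile need no separate estimate, and why the tails of $F$ affect tightness only through the variances of $A_n(Q(a))$ and $B_n(Q(a))$.

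The proof gives a little more than Theorem \ref{th:clt}. The approximation (\ref{linear}) by a sum of i.i.d. terms is uniform in $p$, whereas \citet{BPD} obtain it for each fixed $p$. Also, $A3$ was used only to make $f$ continuous near $[Q(a),Q(b)]$, so the theorem holds under that weaker condition.

\end{document}
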